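# How good can width be? The mean ($1/m$), the root mean square ($1/\sqrt m$), and the third layer ($0$)

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the perturbation stability of Zhu et al. (2022) can be for a ReLU network that fits its training data. We work with their bias-free networks, arbitrary weights, and inputs uniform on the unit sphere of $\mathbb R^d$. For two layers, width $m$ and fixed $d\ge3$, the answer is $m^{-1+1/(d-1)+o(1)}$. In high dimension, with $n\le d/2$ random labels, the smallest $L^p$ norm of the input gradient is $\sqrt n\,m^{-\max(1/p,1/2)+o(1)}$. The lower bound holds for every $n$, up to a logarithm. Thus the $\sqrt{n/m}$ law of robustness already holds for the root-mean-square gradient of these networks, and it fails for every lower moment. With three layers, a fixed width makes the perturbation stability arbitrarily small.

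## 1 Introduction

Neural networks are sensitive to small changes of their inputs (Szegedy et al., 2014), and more width is a commonly proposed remedy. Zhu et al. (2022) study this through the *perturbation stability*
$$\mathscr P(f,\epsilon)=\mathbb E\,|\nabla f(x)^\top(x-\hat x)|,$$
where $x$ is a random input and $\hat x$ is uniform in the ball of radius $\epsilon$ around $x$.

For two-layer networks initialized at scale $m^{-c}$, $c\ge3/2$, their Theorem 3 bounds $\mathscr P$ by $m^{-(c-1/2)}$, up to a logarithm, on a fixed dataset. This decay can be as fast as one likes. However, it concerns the start of training, when the network need not have learned anything. We therefore ask:

> How fast can perturbation stability decrease with the width, once the network has to fit the data?

**Definition 1** (*optimal stability*). For $x$ uniform on $S^{d-1}$ and $1\le p<\infty$, let
$$\mathscr S_p(f)=\big(\mathbb E\|\nabla f(x)\|^p\big)^{1/p}.$$
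Let $\mathscr S_p^\star(m)$ be its infimum over the two-layer networks of width $m$ that interpolate the training data.

By rotation invariance, $\mathscr P(f,\epsilon)=\kappa_d\,\epsilon\,\mathscr S_1(f)$ with $\kappa_d\asymp d^{-1/2}$. The question is thus the case $p=1$. Table 1 summarizes the answers.

**Table 1:** Optimal stability as $m\to\infty$.

| Setting | Fixed $d$ and data | $d\to\infty$, $n\le d/2$ random labels |
|---|---|---|
| $p=1$ | $m^{-\frac{d-2}{d-1}+o(1)}$ | $\sqrt n\,m^{-1+o(1)}$ |
| $1<p<2$ | not determined | $\sqrt n\,m^{-1/p+o(1)}$ |
| $2\le p<d-1$ | $\Theta\big(m^{-\frac{d-1-p}{2d-2-p}}\big)$ | $\sqrt n\,m^{-1/2+o(1)}$ |
| $p=1$, three layers, $m\ge5n$ | $0$ | $0$ |

With **two layers**, we find that

- no initialization or training regime gives a width exponent above $1$;
- neurons placed on a lattice attain the optimal exponent for perturbation stability;
- the second moment is the exact threshold for the $\sqrt{n/m}$ law.

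With **three layers**, the trade-off disappears.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm. We write $a\lesssim b$ for $a\le Cb$. Unless stated otherwise, constants depend only on the dimension and on $p$. We set $\mathcal E(m)=\exp\big(C\sqrt{\log(m+2)\log\log(m+2)}\big)=m^{o(1)}$, where $C$ may change between occurrences.

## 2 Related work

**Laws of robustness:** Bubeck et al. (2021) conjectured that a two-layer network fitting $n$ random labels has Lipschitz constant at least of order $\sqrt{n/m}$. Up to logarithms, Bubeck and Sellke (2021) proved this for polynomially bounded weights. Shmalo (2026) removed the weight bound for piecewise linear activations.

For the root-mean-square gradient, Dohmatob (2021) gives lower bounds in the random features and neural tangent regimes, and Dohmatob and Bietti (2022) compare learning regimes. Inverse theorems for shallow networks on the sphere are known for prescribed, evenly spread neurons; see Liu et al. (2026) and its references. Our neurons may cluster at arbitrarily many scales.

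**Discrepancy and sliced distances:** Beck and Chen (1993) and Chen and Travaglini (2011) showed that lattices have unusually small half-space discrepancy in $L^1$. Our lattice construction uses their idea, with smooth weights. Niles-Weed and Shkrob (2026) use the same example for sliced Wasserstein distances.

Our lower bound for $p=1$ also passes through a sliced distance. The comparisons we know of lose the square of the number of atoms (Carrière et al., 2017; Dym et al., 2025), are of Hölder type (Carlier et al., 2025), or depend on the geometry of the supports (Niles-Weed and Shkrob, 2026). We prove the estimates we need directly.

## 3 Problem setting

The training set is $\{(x_i,y_i)\}_{i=1}^n$. The matrix $X$ has rows $x_i^\top$, and $y$ is the label vector.

**Assumption 1.** We have $d\ge3$, $\|x_i\|=1$, $x_i\ne\pm x_j$ for $i\neq j$, and $y\ne0$.

### 3.1 Network

As in Zhu et al. (2022), there are no biases. With $\phi(s)=\max(s,0)$, let
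$$\mathcal F_m=\Big\{x\mapsto\sum_{j=1}^m a_j\phi(w_j^\top x):\ a_j\in\mathbb R,\ w_j\in\mathbb R^d\Big\}.$$

### 3.2 Discussion of the metrics

The quantity $\mathscr S_p(f)$ increases with $p$ toward the Lipschitz constant of $f$ on $\mathbb R^d$. A lower bound on it is therefore stronger than the same bound on that constant. Since $\nabla f$ is invariant under positive scaling, a standard Gaussian input gives the same $\mathscr S_p$.

## 4 Main results

We treat fixed dimension in Section 4.1, high dimension in Section 4.2, and depth in Section 4.3. The lower bounds are proved in Appendices A–C and the upper bounds in Appendix D.

### 4.1 Optimal stability in fixed dimension

**Theorem 1.** *Fix data satisfying Assumption 1 and put $k=d-1$. For all large $m$, with constants that may depend on the data:*

*(a)* $\quad m^{-(1-1/k)}/\mathcal E(m)\ \lesssim\ \mathscr S_1^\star(m)\ \lesssim\ (\log m/m)^{1-1/k}$;

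*(b)* $\quad\mathscr S_p^\star(m)\asymp m^{-(k-p)/(2k-p)}$ *for $2\le p<k$.*

**Remark:** The lower bounds use only one nonzero label. For (a), we prove that every $f\in\mathcal F_m$ satisfies
$$\max_{\|x\|=1}|f(x)|\le m^{1-1/k}\,\mathcal E(m)\,\mathscr S_1(f).\tag{1}$$
Hence none of the early-training rates of Zhu et al. can persist until a nonzero label is fitted.

### 4.2 A law of average robustness in high dimension

Define $\Lambda=\max_w\big\|\sum_i y_ix_i\mathbf 1\{w^\top x_i>0\}\big\|$.

**Theorem 2.** *Let $1\le p<\infty$, $\eta>0$ and $\gamma=\max(1/p,1/2)$. There is a constant $C$, depending only on $p$ and $\eta$, with the following properties.*

*(a) In every dimension, every $f\in\mathcal F_m$ satisfies*
$$\Big|\sum_i y_if(x_i)\Big|\le C\Lambda\,m^{\gamma+\eta}\,\mathscr S_p(f).$$

*(b) If the $x_i$ are linearly independent, $d\ge n+C$ and $m\ge C$, then*
$$\mathscr S_p^\star(m)\le C\,\frac{\|y\|}{s_{\min}(X)}\,m^{-\gamma+\eta},$$
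*where $s_{\min}(X)$ is the $n$-th singular value of $X$.*

**Corollary 1.** *Let the $x_i$ be uniform on the sphere and the $y_i$ uniform signs, all independent. There are $c,C>0$, depending only on $p,\eta$, such that the following hold with probability at least $1-Ce^{-cd}$.*

*(a) For all $m$, every $f\in\mathcal F_m$ with mean squared training error at most $1/2$ has*
$$\mathscr S_p(f)\ge c\sqrt{n/\log(2+n/d)}\;m^{-\gamma-\eta}.$$

*(b) If $n\le d/2$ and $m,d\ge C$, then $\mathscr S_p^\star(m)\le C\sqrt n\,m^{-\gamma+\eta}$.*

**Comparison with previous work:** For bias-free ReLU networks, part (a) with $p=2$ replaces the worst-case gradient in the law of robustness by a root mean square, at the cost of $m^\eta$. Like Shmalo's theorem, it allows arbitrary weights. Unlike Dohmatob's bounds, it is not tied to a training regime.

Part (b) shows that no smaller moment will do. For $n\le d/2$, a bounded $\mathscr S_2$ needs $n^{1-o(1)}$ neurons. For a bounded $\mathscr S_1$, a width of $n^{1/2+o(1)}$ is necessary and sufficient.

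### 4.3 Three layers

**Theorem 3.** *Under Assumption 1, bias-free three-layer ReLU networks with hidden widths $5n$ and $n$ interpolate the data with arbitrarily small $\mathscr S_1$.*

**Remark:** The proof is the familiar narrow-spike construction. It shows that the lower bounds above are caused by shallowness.

## 5 Conclusions

Among two-layer networks that fit their data, width improves perturbation stability at a polynomial rate whose exponent tends to $1$ with the dimension. This is twice the limiting exponent for the root-mean-square gradient. The two notions of average robustness thus lead to different width requirements.

## References

- Beck, Chen (1993). Irregularities of point distribution relative to half-planes I. *Mathematika*.
- Bubeck, Li, Nagaraj (2021). A law of robustness for two-layers neural networks. *COLT*.
- Bubeck, Sellke (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
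- Carlier, Figalli, Mérigot, Wang (2025). Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint.
- Carrière, Cuturi, Oudot (2017). Sliced Wasserstein kernel for persistence diagrams. *ICML*.
- Chen, Travaglini (2011). An $L^1$ estimate for half-space discrepancy. *Acta Arith.*
- Dohmatob (2021). arXiv:2106.02630.
- Dohmatob, Bietti (2022). arXiv:2203.11864.
- Dym, Wellershoff, Tsoukanis, Levy, Balan (2025). arXiv:2510.22186.
- Feller (1971). *An Introduction to Probability Theory and Its Applications*, vol. II.
- Liu, Mao, Siegel, Xu (2026). arXiv:2611.00656.
- Matoušek (1990). Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.*
- Niles-Weed, Shkrob (2026). arXiv:2608.13374.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Shepard (1968). A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*.
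- Shmalo (2026). arXiv:2607.07778.
- Szegedy et al. (2014). Intriguing properties of neural networks. *ICLR*.
- Vershynin (2018). *High-Dimensional Probability*.
- Zhu, Liu, Chrysos, Cevher (2022). Robustness in deep learning: The good (width), the bad (depth), and the ugly (initialization). *NeurIPS*.

## Appendix introduction

- Appendix A reduces networks to atomic measures and treats $p>1$.
- Appendix B proves (1).
- Appendix C removes the dependence on the dimension.
- Appendix D contains the constructions and the proof of Corollary 1.
- Appendix E lists limitations.

## A Proof of the lower bounds for $p>1$

Any $f\in\mathcal F_m$ equals $b^\top x+f_e(x)$, where $f_e(x)=(f(x)+f(-x))/2$ and $b=(\nabla f(x)+\nabla f(-x))/2$ almost everywhere. Hence $\|b\|\le\mathscr S_1(f)$ and $\mathscr S_p(f_e)\le\mathscr S_p(f)$. In Appendices A–C we may therefore take
$$f(x)=\sum_{j=1}^m a_j|w_j^\top x|,\qquad w_j\ne0.$$
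A *test function* is a 1-Lipschitz $\psi:\mathbb R^d\to\mathbb R$ with $\psi(tw)=|t|\psi(w)$ for all real $t$. Put $\langle f,\psi\rangle=\sum_ja_j\psi(w_j)$.

Below, $\mu$ is a signed measure on $\mathbb R^k$, $k=d-1$, with total mass zero and at most $m+1$ atoms. For $\theta$ uniform on $S^{k-1}$, define
$$F_\theta(s)=\mu\{z:\theta^\top z>s\},\qquad \|\mu\|_{(p)}=\big(\mathbb E_\theta\|F_\theta\|_{L^p(\mathbb R)}^p\big)^{1/p}.$$
Integration by parts gives, for Lipschitz $g$ and $\rho>0$,
$$\int g(\theta^\top z)\,d\mu=\int g'F_\theta\,ds,\qquad|\hat\mu(\rho\theta)|=\rho\,|\hat F_\theta(\rho)|.\tag2$$

For a unit vector $v$ not orthogonal to any $w_j$, set
$$z_j=\frac{w_j}{v^\top w_j}-v\in v^\perp\cong\mathbb R^k,\qquad \mu_v=\sum_ja_j|v^\top w_j|\,(\delta_{z_j}-\delta_0).$$
Using only the homogeneity of $\psi$, we have
$$\langle f,\psi\rangle=\int\psi(v+z)\,d\mu_v(z)+f(v)\psi(v).\tag3$$

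### A.1 Relevant lemmas

**Lemma 1.** *For $1\le p\le2$, there is an orthonormal basis each of whose vectors $v$ satisfies $|f(v)|\lesssim\mathscr S_1(f)$ and*
$$\|\mu_v\|_{(p)}\lesssim\begin{cases}\mathscr S_p(f),&p>1,\\ \log(2m)\,\mathscr S_1(f),&p=1.\end{cases}$$

*Proof.* For a unit $\theta\perp v$, we have $\int|\theta^\top z-s|\,d\mu_v=f(\theta-sv)-|s|f(v)$. Differentiate at $s=-1/\tau<0$ and use Euler's identity $x^\top\nabla f(x)=f(x)$:
$$2F_\theta(s)=v^\top\big(\nabla f(v+\tau\theta)-\nabla f(v)\big)=\int_0^\tau\theta^\top\big(\nabla f(v+t\theta)-\nabla f(v+\tau\theta)\big)\,dt.$$
If $(v,\theta)$ is a uniform orthonormal pair, each $v+t\theta$ has a uniform direction. Thus
$$\big(\mathbb E_{v,\theta}|F_\theta(s)|^p\big)^{1/p}\le\min(1,1/|s|)\,\mathscr S_p(f).$$
The case $s>0$ follows by replacing $\theta$ with $-\theta$.

Take a random orthonormal basis. With probability at least $1/2$, all its vectors satisfy $|v^\top w_j|\ge\|w_j\|/R$ for all $j$, where $R=Cm$. Then $F_\theta$ vanishes outside $[-R,R]$. Apply Markov's inequality to $\int_{-R}^R\mathbb E_\theta|F_\theta|^p\,ds$ and to $|f(v)|\le\|\nabla f(v)\|$, for each of the $d$ vectors. ∎

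**Lemma 2.** *Let $1<p\le2$ and $t>0$. If $|\partial^a\beta|\le t^{1-|a|}$ for all $|a|\le2k+2$, then*
$$\Big|\int\beta\,d\mu\Big|\lesssim m^{1/p}\,t^{1-1/p}\,\|\mu\|_{(p)}.$$

*Proof.* By scaling, take $t=1$. Multiply $\beta$ by a mollified indicator that equals one at the atoms and is supported within distance one of them. Then $B=(1-\Delta)^{k+1}\beta$ has $\|B\|_p\lesssim m^{1/p}$. The Hölder and Hausdorff–Young inequalities give
$$\Big|\int\beta\,d\mu\Big|\lesssim\|B\|_p\,\big\|(1+\|\xi\|^2)^{-k-1}\hat\mu\big\|_p.$$
By (2), the $p$-th power of the last norm is a constant times
$$\mathbb E_\theta\int_0^\infty|\hat F_\theta(\rho)|^p\,\frac{\rho^{p+k-1}}{(1+\rho^2)^{p(k+1)}}\,d\rho.$$
The weight is bounded and integrable. With $p'=p/(p-1)\ge p$, the same two inequalities bound this by $C\,\mathbb E_\theta\|\hat F_\theta\|_{p'}^p\lesssim\|\mu\|_{(p)}^p$. ∎

**Lemma 3.** *Let $1<p\le2$ and $0<r\le1$. If a test function satisfies $|\psi(w)|\le r\|w\|$, then*
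$$|\langle f,\psi\rangle|\lesssim m^{1/p}\,r^{1-1/p}\,\mathscr S_p(f).$$

*Proof.* Take the basis $v_1,\dots,v_d$ of Lemma 1. Choose a smooth partition of unity $\zeta_1,\dots,\zeta_d$ on $\mathbb R^d\setminus\{0\}$, invariant under nonzero scaling, with $\zeta_i$ supported where $|v_i^\top w|\ge\|w\|/(2\sqrt d)$.

Apply (3) to $\zeta_i\psi$ with $v=v_i$. Its last term is $O(r\,\mathscr S_1(f))$. The function $u(z)=(\zeta_i\psi)(v_i+z)$ is $O(1)$-Lipschitz and bounded by $O(r)$. With a mollifier $\varphi_t$ at scale $t$, write
$$u=u*\varphi_r+\sum_{t=r/2,\,r/4,\dots}u*(\varphi_t-\varphi_{2t}).$$
Up to a constant, each term satisfies the hypothesis of Lemma 2 at its own scale. Sum the resulting geometric series, and then sum over $i$. ∎

### A.2 Proof of the lower bound in Theorem 1(b)

Let $\|x_0\|=1$ and $r\le1/2$, and let $U$ be uniform in the unit ball. Put
$$\psi(w)=|w^\top x_0|-\mathbb E|w^\top(x_0+rU)|.$$
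Lemma 3, applied to $\psi/3$ with exponent $2$, gives
$$|f(x_0)-\mathbb Ef(x_0+rU)|\lesssim\sqrt{mr}\,\mathscr S_2(f).$$
The direction of $x_0+rU$ has density $O(r^{-k})$ on $S^k$. Let $p^*=kp/(k-p)$. The Sobolev embedding $W^{1,p}(S^k)\subset L^{p^*}(S^k)$, together with $|f|\le\|\nabla f\|$, gives
$$|\mathbb Ef(x_0+rU)|\lesssim r^{-k/p^*}\|f\|_{p^*}\lesssim r^{1-k/p}\,\mathscr S_p(f).$$
With $r=\frac12m^{-p/(2k-p)}$, we obtain $|f(x_0)|\lesssim m^{(k-p)/(2k-p)}\mathscr S_p(f)$. ∎

## B Proof of the lower bound for perturbation stability

For $p=1$ the series in Lemma 3 diverges, so we need a different argument.

Let $P\subset\mathbb R^k$ carry $\mu$ and have $M$ points, with $2\le M\le m+1$. Put $\ell=\log(2M)$. For $x\in P$, list $P$ by increasing distance from $x$, starting with $x$. Let $\operatorname{rk}_x(q)$ be the position of $q$, and let $r_i(x)$ be the $i$-th distance. Each $r_i$ is 1-Lipschitz. Define
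$$A_N(x)=\min_{N\le i\le M}\frac{r_i(x)}i,\qquad\mathcal C_N=\{u:P\to\mathbb R:\ |u|\le A_N,\ \operatorname{Lip}(u)\le1/N\}.$$
If $i=\operatorname{rk}_x(q)\ge N$, then $A_N(x)\le\|x-q\|/i$ and $A_N(q)\le2\|x-q\|/i$. Hence every $u\in\mathcal C_N$ satisfies
$$|u(x)-u(q)|\le\frac{3\|x-q\|}{\max(N,\operatorname{rk}_x(q))}\qquad(x,q\in P).\tag4$$

### B.1 Relevant lemmas

**Lemma 4.** *For $1\le N\le M$ and $u\in\mathcal C_N$, we have $|\int u\,d\mu|\le\mathcal E(M)\|\mu\|_{(1)}$.*

*Proof.* Let $T_N=\sup_{u\in\mathcal C_N}|\int u\,d\mu|$. Since $r_1=0$, we have $T_1=0$. For integers $N,K\ge2$ and $N'=\lceil N/K\rceil$, we will show
$$T_N\lesssim K^2\ell^4\|\mu\|_{(1)}+\ell^3\,T_{N'}.\tag5$$
Iteration gives $T_N\le K^2(C\ell^4)^{\lceil\log_KM\rceil}\|\mu\|_{(1)}$. Choosing $\log K\asymp\sqrt{\ell\log(2\ell)}$ then proves the lemma. Fix $u\in\mathcal C_N$.

**Step 1: a sample and a direction.** Put $\alpha=\min(1,C\ell/N')$, so that $1\le\alpha N\lesssim K\ell$. Random sampling and Chernoff's bound give a set $S\subset P$, now fixed, with
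$$\alpha i/2\le\#\{q\in S:\operatorname{rk}_x(q)\le i\}\le2\alpha i\qquad(x\in P,\ N'\le i\le M).\tag6$$
For $x\ne q$, let $\sigma(x,q)=\|x-q\|/|\theta^\top(x-q)|$. Then $\mathbb P(\sigma>s)\lesssim1/s$. For the rest of the proof, condition $\theta$ on the event that all these ratios are at most $CM^2$. This event has probability at least $1/2$, and after conditioning $\mathbb E\sigma\lesssim\ell$. Define
$$V(x)=\sum_{q\in S\setminus\{x\}}\frac{\sigma(x,q)}{\max(N,\operatorname{rk}_x(q))}.$$
By (6) and summation by parts, $\mathbb EV(x)\lesssim\alpha\ell^2$.

Call $q\in S$ *bad* if $V(q)>B:=C\alpha^2N\ell^2$, and *good* otherwise. Choose $C$ so that each $q$ is bad with probability at most $1/(4\alpha N)$.

**Step 2: removing the bad points.** Put
$$\chi(x)=\min\big(r_N(x),\operatorname{dist}(x,\text{bad points})\big),\qquad\bar\chi=\mathbb E\chi,\qquad u_\theta=u\,\chi/\bar\chi.$$
By (6), $\chi(x)=r_N(x)$ with probability at least $1/2$. Thus $\bar\chi\ge r_N/2>0$ and $\chi/\bar\chi\le2$. Both $\chi$ and $\bar\chi$ are 1-Lipschitz, so
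$$\Big|\frac{\chi(x)}{\bar\chi(x)}-\frac{\chi(x')}{\bar\chi(x')}\Big|\le\frac{6\|x-x'\|}{r_N(x)}.$$
As $|u|\le r_N/N$, it follows that $u_\theta\in8\,\mathcal C_N$. Moreover, $\mathbb Eu_\theta=u$, and $u_\theta$ vanishes at bad points.

**Step 3: interpolation on the line.** We use Shepard's (1968) inverse-distance interpolant with nodes $s_q=\theta^\top q$, $q\in S$:
$$g(s)=\frac1{Z(s)}\sum_{q\in S}\frac{u_\theta(q)}{|s-s_q|},\qquad Z(s)=\sum_{q\in S}\frac1{|s-s_q|}.$$
It extends continuously with $g(s_q)=u_\theta(q)$. For real $c$, let $W(s,c)=\sum_{q\in S}|u_\theta(q)-c|/|s-s_q|$. Away from the nodes,
$$|g(s)-c|\le\frac{W(s,c)}{Z(s)},\qquad|g'(s)|\le\frac1{Z(s)}\sum_{q\in S}\frac{|u_\theta(q)-g(s)|}{|s-s_q|^2}\le2W(s,c).\tag7$$

**Step 4: the slope of $g$.** Let $q_0$ give the node nearest to $s$, so that $|s-s_q|\ge|s_{q_0}-s_q|/2$ for all $q\in S$. If $q_0$ is good, (4) gives $W(s,u_\theta(q_0))\lesssim V(q_0)\le B$.

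If $q_0$ is bad, we bound $W(s,0)$, to which only good points contribute. Since $u_\theta(q_0)=0$, each good $q$ contributes $O(V(q))=O(B)$. If there are good points, let $q_1$ give the nearest good node.

- The good points with $\operatorname{rk}_{q_1}(q)\le N$ contribute $O(\alpha NB)$ in total, by (6).
- The other good points satisfy $|u_\theta(q)|\le4\|q-q_1\|/\operatorname{rk}_{q_1}(q)$ and $|s-s_q|\ge|s_{q_1}-s_q|/2$. They contribute $O(V(q_1))=O(B)$.

By (7), $\operatorname{Lip}(g)\lesssim\alpha NB\lesssim K^2\ell^4$ for every $\theta$ in the conditioning event.

**Step 5: the residual.** Let $e(x)=u_\theta(x)-g(\theta^\top x)$, which vanishes on $S$. For $x\in P\setminus S$, (4) and (7) give $|e(x)|\lesssim V(x)/Z(\theta^\top x)$. By (6),
$$Z(\theta^\top x)\ge\max_{i\ge N'}\frac{\alpha i}{2r_i(x)}=\frac{\alpha}{2A_{N'}(x)}.$$
Therefore $|\mathbb Ee|\lesssim\ell^2A_{N'}$.

Now take $x,x'\in P$ at distance $\delta$.

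- If $\theta^\top x$ is within $2\delta$ of a node, then $1/Z\le3\delta$ at both projections. Hence $|e(x)|+|e(x')|\lesssim\delta\,(V(x)+V(x'))$.
- Otherwise, every $s$ between the projections has $|s-s_q|\ge|\theta^\top x-s_q|/2$ for all $q\in S$. Then (7) with $c=u_\theta(x)$ gives $|e(x)-e(x')|\lesssim\delta\,(1/N+V(x))$.

So $\operatorname{Lip}(\mathbb Ee)\lesssim\ell^3/N'$, and $\mathbb Ee\in C\ell^3\,\mathcal C_{N'}$. Finally, $u(x)=\mathbb Eg(\theta^\top x)+\mathbb Ee(x)$. Integrating against $\mu$ and using (2) proves (5). ∎

**Lemma 5.** *If $L$ is affine and 1-Lipschitz, then $\big|\int|L|\,d\mu\big|\le M^{1-1/k}\,\mathcal E(M)\,\|\mu\|_{(1)}$.*

*Proof.* Constants integrate to zero, and $\|\mu\|_{(1)}$ is invariant under rigid motions. We may thus assume $L(z)=z_1$, where $z=(z_1,z')$. Let $N=\lceil M^{1-1/k}\rceil$. We split $|z_1|$ into a remainder covered by Lemma 4 and a sum of bumps.

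**Step 1: centers.** For each $j\ge0$ with $4^jN\le M$, put $\varepsilon_j=4^{-j}$. Scan $P$ by increasing $r_{4^jN}$. Keep a point if its set of $4^jN$ nearest neighbors is disjoint from those of all points already kept. Let $S_j$ consist of the $z'$-coordinates of the kept points. Then $|S_j|\le M/(4^jN)$, and $\operatorname{dist}(z',S_j)\le2r_{4^jN}(z)$ for $z\in P$. Consequently
$$h(z'):=\min_j\varepsilon_j\operatorname{dist}(z',S_j)\le8NA_N(z)\qquad(z\in P).$$

Order the disjoint union of the $S_j$ by decreasing $j$, and within each $S_j$ by farthest-first traversal. For $c\in S_j$, write $\varepsilon_c=\varepsilon_j$. Let $\delta_c$ be its distance to the earlier points of $S_j$, with $\delta_c=\infty$ for the first point.

Call $c$ *active* at scale $t$ if $t\le\varepsilon_c\delta_c$. The active points of $S_j$ are $t/\varepsilon_j$-separated, and every point of $S_j$ is within $t/\varepsilon_j$ of one of them.

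**Step 2: the remainder.** Fix a smooth radial $\chi:\mathbb R^{k-1}\to[0,1]$ that equals one on the ball of radius $2$ and vanishes outside the ball of radius $3$. Put
$$\chi_{c,t}(z')=\mathbf 1\{c\text{ active}\}\,\chi\big(\varepsilon_c(z'-c)/t\big),\qquad\Theta_t=\prod_c(1-\chi_{c,t}).$$
By separation, only $O(\ell)$ factors differ from one near any point. Thus $\|\nabla\Theta_t\|\lesssim\ell/t$. Also, $\Theta_t(z')=0$ when $t\ge h(z')$.

Fix a smooth even $\vartheta$ supported in $\{1/2\le|s|\le1\}$ with $\int_0^\infty\vartheta(s)s^{-2}ds=1$. Then $|z_1|=\int_0^\infty\vartheta(z_1/t)\,dt$. Define
$$R(z)=\int_0^\infty\vartheta(z_1/t)\,\Theta_t(z')\,dt.$$
Only $|z_1|\le t\le2|z_1|$ contributes, so $\operatorname{Lip}(R)\lesssim\ell$ and $|R|\lesssim h$. Hence $R|_P\in C\ell N\,\mathcal C_N$, and Lemma 4 gives the required bound for $\int R\,d\mu$.

**Step 3: the bumps.** Telescoping the product gives
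$$|z_1|-R=\sum_c\int_0^\infty\beta_{c,t}\,dt,\qquad\beta_{c,t}=\vartheta(z_1/t)\,\chi_{c,t}\prod_{c'<c}(1-\chi_{c',t}).$$
Fix $c$, and let $\tau=\min_{c'<c}\varepsilon_{c'}\|c-c'\|\in[0,\infty]$. We consider three ranges of $t$.

*For $t>4\tau$, the bump vanishes.* If the minimizing $c'$ lies in the same $S_j$ as $c$, then $c$ is inactive. Otherwise $\varepsilon_{c'}\le\varepsilon_c/4$. On the support of $\chi_{c,t}$ we then have $\varepsilon_{c'}\|z'-c'\|\le\tau+3t/4\le t$, so an earlier factor is zero.

*For $\tau/6\le t\le4\tau$, we use Fourier inversion.* In the variables $(z_1/t,\varepsilon_c(z'-c)/t)$, the bump has bounded support and $C^{k+2}$ norm $O(\ell^{k+2})$, because $\varepsilon_{c'}\le\varepsilon_c$. As $\varepsilon_c\le1$,
$$|\hat\beta_{c,t}(\xi)|\lesssim\ell^{k+2}\,t^k\,\varepsilon_c^{1-k}\,(1+t\|\xi\|)^{-k-2}.$$
By (2), $|\hat\mu(\rho\theta)|\le\rho\|F_\theta\|_1$. Hence $|\int\beta_{c,t}\,d\mu|\lesssim\ell^{k+2}\varepsilon_c^{1-k}t^{-1}\|\mu\|_{(1)}$. The integral of $t^{-1}$ over this range is at most $\log24$.

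*For $t<\tau/6$, the scales can be integrated together.* Here $c$ is active, and all earlier factors equal one on the support of $\chi_{c,t}$. After translating $(0,c)$ to the origin, $\beta_{c,t}(z)=B_c(z/t)$ with $B_c(z)=\vartheta(z_1)\chi(\varepsilon_cz')$. Since $B_c$ is even,
$$\int_a^b\beta_{c,t}(z)\,dt=(2\pi)^{-k}\int\hat B_c(\xi)\int_a^b\cos(\xi^\top z/t)\,dt\,d\xi\qquad(0<a<b<\tau/6).$$
The function $s\mapsto\int_a^b\cos(s/t)\,dt$ has derivative $-\int_{s/b}^{s/a}\frac{\sin u}u\,du$, which is bounded by an absolute constant. By (2), the integral of the last display against $\mu$ is at most
$$C\int|\hat B_c(\xi)|\,\|\xi\|\,\|F_{\xi/\|\xi\|}\|_1\,d\xi\lesssim\varepsilon_c^{1-k}\|\mu\|_{(1)}$$
in absolute value. Let $a\to0$ and $b\to\tau/6$.

It remains to sum over the centers:
$$\sum_c\varepsilon_c^{1-k}\le\frac MN\sum_j4^{j(k-2)}\lesssim\ell\,(M/N)^{k-1}\le\ell\,M^{1-1/k}.\qquad∎$$

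### B.2 Proof of the lower bound in Theorem 1(a)

Take one vector $v$ from Lemma 1 with $p=1$. For a unit $x_0$, apply (3) to $\psi(w)=|w^\top x_0|$ and use Lemma 5. This gives (1), and hence the lower bound. ∎

We also record a bound for general test functions. Let $P$ contain $0$. The function $(\psi(v+z)-\psi(v))/M$ lies in $\mathcal C_M$, so (3) and Lemma 4 give
$$|\langle f,\psi\rangle|\le m\,\mathcal E(m)\,\mathscr S_1(f).\tag8$$

## C Proof of Theorem 2(a)

In this appendix, constants do not depend on $d$. By monotonicity of $\mathscr S_p$, we may assume $p\le2$. We first show that every test function satisfies
$$|\langle f,\psi\rangle|\le C_{p,\eta}\,m^{1/p+\eta}\,\mathscr S_p(f).\tag9$$

Replace $f$ by $f(x)-f(x')$ on $\mathbb R^{2d}$, and $\psi$ by $(w,w')\mapsto\psi(w)$. This preserves $\langle f,\psi\rangle$ and at most doubles $m$ and $\mathscr S_p$. We may therefore assume $\mathbb Ef(g)=0$ for a standard Gaussian $g$. The Gaussian Poincaré inequality $\|f(g)-\mathbb Ef(g)\|_{L^p}\le C_p\|\nabla f(g)\|_{L^p}$ (Pisier, 1986) then gives $\|f(g)\|_{L^p}\le C_p\mathscr S_p(f)$.

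We project at random to a fixed dimension $D\ge3$, as in Matoušek (1990). Let $G$ be a standard Gaussian matrix with $D$ rows, and put
$$\tilde f(u)=f(G^\top u)=\sum_ja_j|(Gw_j)^\top u|.$$
For a fixed unit $u$, the vector $g=G^\top u$ is standard Gaussian and independent of $(I-uu^\top)G$. Moreover,
$$\nabla\tilde f(u)=f(g)\,u+(I-uu^\top)G\,\nabla f(g).$$
Thus $\mathbb E_G\,\mathscr S_p(\tilde f)^p\le C_{D,p}\,\mathscr S_p(f)^p$.

The least singular value of a $D\times2$ Gaussian matrix is below $s$ with probability at most $C_Ds^{D-1}$. Indeed, it is at least $2^{-1/2}$ times the smaller distance from one column to the span of the other, and these distances are $\chi_{D-1}$ variables. A union bound and Markov's inequality give a matrix $G$ with $\mathscr S_p(\tilde f)\le C_{D,p}\mathscr S_p(f)$ and
$$\|Gw\|\ge\lambda\|w\|\quad\text{for all }i,j\text{ and }w\in\operatorname{span}(w_i,w_j),\qquad\lambda=c_Dm^{-2/(D-1)}.$$
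The McShane extension
$$\tilde\psi(u)=\inf\Big\{\lambda\psi(w)+\|u-Gw\|:\ w\in\bigcup_j\mathbb Rw_j\Big\}$$
is then a test function with $\tilde\psi(Gw_j)=\lambda\psi(w_j)$. Hence $\langle f,\psi\rangle=\langle\tilde f,\tilde\psi\rangle/\lambda$. Apply (8), or Lemma 3 with $r=1$, in dimension $D$. Choosing $2/(D-1)\le\eta/2$ proves (9).

Finally, $w\mapsto\sum_iy_i|w^\top x_i|$ is $2\Lambda$-Lipschitz, so (9) handles the even part of a network. Its linear part contributes at most $\|b\|\,\|\sum_iy_ix_i\|\le2\Lambda\mathscr S_1(f)$. ∎

## D Proof of the upper bounds

### D.1 Relevant lemma

**Lemma 6.** *Let $k\ge2$, and write $x=(t,z)\in\mathbb R\times\mathbb R^k$. For large $m$, there is $g\in\mathcal F_m$ on $\mathbb R^{k+1}$ with $g(t,0)=|t|$ and*
$$\mathscr S_p(g)\lesssim\begin{cases}(\log m/m)^{1/p-1/k},&1\le p<2,\\ m^{-(k-p)/(2k-p)},&2\le p<k.\end{cases}$$
*Given finitely many unit vectors with $z\ne0$, we can also make $g$ tend to zero at each of them as $m\to\infty$.*

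*Proof.* Write $z=(z_1,z')$ and $\nu=k-1$. For $|l|\le k$, let
$$c_l=(-1)^{l+1}\binom{2k}{k+l}\Big/\Big(2\binom{2k-2}{k-1}\Big).$$
These coefficients annihilate polynomials in $l$ of degree below $2k$, and $\sum_lc_l|l|=1$. For $0<r\le1$ and a probability measure $\rho$ on $[0,3]^\nu$, define
$$H_\omega(x)=\frac1r\sum_lc_l\,|z_1+\omega^\top z'-rlt|,\qquad g_\rho=\int H_\omega\,d\rho(\omega).$$
Then $g_\rho(t,0)=|t|$. If $\rho$ has $N$ atoms, $g_\rho$ is a network of width $O(N)$. On the sphere, $H_\omega$ vanishes outside the slab $|z_1+\omega^\top z'|\le kr$, and it satisfies $|H_\omega|\lesssim1$ and $\|\nabla H_\omega\|\lesssim1/r$.

**Step 1: a smooth spike.** Fix a smooth probability density $\rho_0$ supported in $(0,1)^\nu$, and let $\rho=\rho_0*\mathbf 1_{[0,1]^\nu}*\mathbf 1_{[0,1]^\nu}$. The function $A(z)=\int|z_1+\omega^\top z'|\rho(\omega)\,d\omega$ is 1-homogeneous. It is smooth where $z'\ne0$, by a change of variables, and linear near nonzero points with $z'=0$.

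We have $g_\rho=r^{-1}\sum_lc_lA(z_1-rlt,z')$. Taylor's formula therefore gives, on the sphere,
$$\|\nabla g_\rho\|\lesssim r^{-1}\min\big(1,(r/\|z\|)^{2k}\big).$$
Since $\mathbb P(\|z\|\le s)\lesssim s^k$, we obtain
$$\mathscr S_p(g_\rho)\lesssim r^{k/p-1}.\tag{10}$$

**Step 2: a lattice, for $p<2$.** Let $\rho_N=N^{-\nu}\sum_{\omega\in\mathbb Z^\nu/N}\rho(\omega)\delta_\omega$. Let $\Psi$ be one of the nonnegative functions $\rho,\omega_1\rho,\dots,\omega_\nu\rho$, and let $\sigma$ be its discretization on this lattice minus $\Psi\,d\omega$. Poisson summation gives
$$\hat\sigma(\xi)=\sum_{j\in\mathbb Z^\nu\setminus\{0\}}\hat\Psi(\xi-2\pi Nj).$$
Both $\hat\rho$ and $\nabla\hat\rho$ vanish on $2\pi\mathbb Z^\nu\setminus\{0\}$. Hence $\hat\sigma(0)=0$, and in particular $\rho_N$ is a probability measure.

Let $D_\Psi(\theta)=\sup_s|\sigma\{\omega:\theta^\top\omega\le s\}|$. The one-dimensional marginals of $\Psi$ have uniformly bounded densities. Esseen's smoothing inequality (Feller, 1971, XVI.3) thus gives, for $T>0$,
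$$D_\Psi(\theta)\lesssim\int_{-T}^T\frac{|\hat\sigma(s\theta)|}{|s|}\,ds+\frac1T.$$
Take $T=N^\nu$ and average over $\theta\in S^{\nu-1}$:
$$\mathbb E_\theta D_\Psi\lesssim\int_{\|\xi\|\le T}|\hat\sigma(\xi)|\,\|\xi\|^{-\nu}d\xi+N^{-\nu}.$$
On the cube $[-\pi N,\pi N]^\nu$, rapid decay of $\nabla\hat\Psi$ gives $|\hat\sigma(\xi)|\lesssim\|\xi\|N^{-\nu-1}$. This cube contributes $O(N^{-\nu})$. On its translate by $2\pi Nj$, $j\ne0$, we have $\int|\hat\sigma|\le\|\hat\Psi\|_1$, so the contribution is $O((N\|j\|)^{-\nu})$. Summing over $\|j\|\lesssim T$ gives $\mathbb E_\theta D_\Psi\lesssim N^{-\nu}\log N$.

Differentiating $H_\omega$ shows that, almost everywhere,
$$\|\nabla(g_{\rho_N}-g_\rho)\|\lesssim r^{-1}\sum_\Psi D_\Psi(z'/\|z'\|).$$
Also $D_\Psi\lesssim1$. With $N^\nu\asymp m$, we conclude that
$$\mathscr S_p(g_{\rho_N}-g_\rho)\lesssim r^{-1}(\log m/m)^{1/p}.$$
Combine this with (10), and choose $r=(\log m/m)^{1/k}$.

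**Step 3: sampling, for $p\ge2$.** Now let $\rho_N$ be the empirical measure of $N\asymp m$ independent samples from $\rho$. A fixed unit $x$ lies in the slab of a random $\omega$ with probability $O(r/\|z\|)$. Indeed, for $\|z\|\ge Cr$, either $\|z'\|\gtrsim\|z\|$ and the bounded marginal density applies, or $z_1$ dominates and the probability is zero.

Rosenthal's inequality bounds the $p$-th central moment of an average of $N$ independent copies of $Y$ by
$$C_p\big[(\mathbb E\|Y\|^2/N)^{p/2}+N^{1-p}\,\mathbb E\|Y\|^p\big].$$
With $Y=\nabla H_\omega(x)$, this gives
$$\mathbb E\|\nabla(g_{\rho_N}-g_\rho)(x)\|^p\lesssim(Nr\|z\|)^{-p/2}+(Nr)^{1-p}\|z\|^{-1}.$$
Both terms are integrable on $S^k$. If $Nr\ge1$, some sample therefore has $\mathscr S_p(g_{\rho_N}-g_\rho)\lesssim(Nr)^{-1/2}$. Combine this with (10), and choose $r=N^{-p/(2k-p)}$.

**Step 4: the prescribed points.** In either case, rotate $z$ uniformly at random. This changes neither $\mathscr S_p$ nor $g(t,0)$. A prescribed point falls in any given slab with probability $O(r/\|z\|)$. The expected sum of $|g|$ over the prescribed points thus tends to zero with $r$. ∎

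### D.2 Proof of the upper bounds in Theorem 1

Apply Lemma 6 with width $\lfloor m/n\rfloor$ and with the $t$-axis along $x_i$. This gives networks $g_i$ with $g_i(x_i)=1$ and $g_i(x_j)\to0$ for $j\ne i$. The matrix $(g_i(x_j))$ tends to the identity. For large $m$, a combination of the $g_i$ with bounded coefficients therefore interpolates the data. ∎

### D.3 Proof of Theorem 2(b)

Choose $k=k(p,\eta)$ so that Lemma 6 gives $\mathscr S_p(g)\le Cm^{-\gamma+\eta}$ at width $\lfloor m/2\rfloor$. Let $y^\pm$ be the positive and negative parts of $y$. Choose $u_\pm$ in the span of the data with $Xu_\pm=y^\pm$, so that $\|u_\pm\|\le\|y\|/s_{\min}(X)$. Let $Q$ have $k$ orthonormal rows orthogonal to that span, and set
$$f(x)=g\big(u_+^\top x,\|u_+\|Qx\big)-g\big(u_-^\top x,\|u_-\|Qx\big).$$
Then $f(x_i)=y_i^+-y_i^-=y_i$. An orthogonal projection of a uniform vector has a uniform direction, so $\mathscr S_p(f)\le(\|u_+\|+\|u_-\|)\,\mathscr S_p(g)$. ∎

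### D.4 Proof of Corollary 1

With probability at least $1-Ce^{-cd}$, we have $\|X\|\le C(1+\sqrt{n/d})$ (Vershynin, 2018, Theorem 4.6.1). If $n\le d/2$, we also have $s_{\min}(X)\ge c$ with such probability. To see this, obtain $X$ by normalizing the rows of a Gaussian matrix. The singular values of that matrix lie within $\sqrt n+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$; take $s=\sqrt d/10$. Part (b) now follows from Theorem 2(b).

For $n\le d$, we have $\Lambda\le\|X\|\sqrt n\le C\sqrt n$. For $n>d$, half-spaces through the origin cut out at most $(en/d)^d$ subsets $I$ of the data. Given $X$ and a unit $u$, the sum $\sum_{i\in I}y_iu^\top x_i$ is sub-Gaussian with variance proxy $\|X\|^2$. A union bound over $I$ and a $\frac12$-net of size $5^d$ gives $\Lambda\le C\sqrt{n\log(2+n/d)}$ with the required probability.

A mean squared error of at most $1/2$ implies $\sum_iy_if(x_i)\ge n/4$. Part (a) follows from Theorem 2(a). ∎

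### D.5 Proof of Theorem 3

For each $i$, choose orthonormal $e_1,e_2\perp x_i$ with $e_1^\top x_j\ne0$ for all $j\ne i$. Put
$$g_i(x)=\phi\Big(\phi(x_i^\top x)-\big(|e_1^\top x|+|e_2^\top x|\big)/r\Big).$$
This uses five neurons in the first layer and one in the second. For small $r$, we have $g_i(x_j)=\mathbf 1\{i=j\}$. The support of $g_i$ on the sphere has measure $O(r^2)$, and its gradient is $O(1/r)$. Hence $\sum_iy_ig_i$ interpolates the data, and its $\mathscr S_1$ tends to zero with $r$. ∎

## E Limitations and discussion

The results concern bias-free networks and the uniform input distribution. The lower bounds do not extend as stated to networks with biases, whose neurons can be supported on small caps. The upper bounds are explicit constructions, and we do not claim that gradient descent finds them. Two cases remain open: the exact exponent for $1<p<2$ in fixed dimension, and a matching dependence on $n$ when $n\gg d$.
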